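\documentclass[preprint,11pt]{elsarticle}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{coro}[thm]{Corollary}
\newenvironment{prf}{\par\noindent{\bf Proof}: }{\hfill$\Box$\par\medskip}

\newcommand{\R}{\mathbb{R}}
\newcommand{\mbx}{\mathbf{x}}
\newcommand{\mbz}{\mathbf{z}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\CH}{\mathrm{CH}}

\begin{document}
\begin{frontmatter}

\title{The Optimal Size of Two-Hidden-Layer Rectifier Networks with Sign Constrained Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An, Boussaid, Bennamoun and Sohel proved that rectifier networks with two hidden layers remain universal classifiers when all weights after the first hidden layer are non-positive. This paper determines how large such networks have to be. For $N$ patterns of which every $d+1$ are affinely independent, divided into any number of classes, we prove that
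\[
\Theta\left(N/d^{2}+\min\{\sqrt N,\,N/d\}\right)
\]
hidden nodes are sufficient and, in the worst case, necessary. The implied constants are absolute, and the case $d=1$ covers all finite pattern sets. It follows that the sign constraints cost only a constant factor in size if and only if $d=\Omega(N^{1/4})$. Below this threshold, the optimal width of the first hidden layer is asymptotic to $N/(d(d+1))$. For two arbitrary pattern sets and a single output, the optimal widths of the two hidden layers are $N/2+O(1)$ and $N/4+O(1)$.
\end{abstract}

\end{frontmatter}

\section{Introduction}

Rectifier networks can fit complicated pattern sets with few nodes, but the resulting classifiers are hard to interpret. Sign constrained rectifier networks (SCRNs) were proposed in \cite{an2015sign,an2018} to address this difficulty. In a two-hidden-layer SCRN, the weights of the second hidden layer and of the output layer are non-positive. This gives the network convexity properties which can be used to split the classes into convexly separable clusters and to train by majorization-minimization. The main theorem of \cite{an2018} (Theorem 9 of the arXiv version) states that these networks can separate any number of disjoint finite pattern sets. It gives no bound on their size, and the construction in its proof can use on the order of $N^2$ nodes for $N$ patterns. Without sign constraints, $O(\sqrt N)$ nodes are now known to suffice \cite{yun2019}.

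In this paper, we replace the existence theorem by matching upper and lower bounds. Suppose that every $d+1$ of the $N$ patterns are affinely independent. One can always take $d=1$, and for patterns in general position in $\R^n$ one can take $d=n$. The number of hidden nodes needed in the worst case then has the following orders. The first row follows from earlier work \cite{yun2019,bubeck2020,sontag1997}, and the second row is proved here.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|ccc}
 & $d\le N^{1/4}$ & $N^{1/4}\le d\le N^{1/2}$ & $d\ge N^{1/2}$\\ \hline
unconstrained weights & $\sqrt N$ & $\sqrt N$ & $N/d$\\
sign constrained weights & $N/d^2$ & $\sqrt N$ & $N/d$
\end{tabular}
\end{center}

{\bf Main Contributions}: The results of this paper are as follows.
\begin{itemize}
\item {\bf Universal classification with a number of nodes of optimal order} (Sec.~3--4). Theorem \ref{main} determines the required size within an absolute constant factor, for all $d\ge1$ and $N\ge d+2$. Its upper bound depends neither on the number of classes nor on the distances between the patterns.
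\item {\bf The cost of the sign constraints} (Sec.~4). Corollary \ref{price} shows that the constraints multiply the required size by $\Theta(1+\sqrt N/d^2)$. For $d=o(N^{1/4})$, it also gives the leading constant of the required first-layer width.
\item {\bf The optimal widths for two arbitrary pattern sets} (Sec.~5). Theorem \ref{binary} determines both widths within additive constants.
\end{itemize}

{\bf Related Works}: The closest works are \cite{an2015sign,an2018}, which build on the unconstrained separation theorem of \cite{an2015can}. Two later constructions have non-positive second-layer weights and come with size bounds. Lee, Mammadov and Ye \cite{lee2024} start from a cover of the data by polytopes, and use one node per face and one per polytope, with output weights of either sign. Dirksen, Finke and Genzel \cite{dirksen2024} give a randomized algorithm whose networks have the sign pattern of an SCRN. Their bounds, stated for threshold nodes, adapt to the geometry of the classes but are at least linear in $N$ in the worst case. They ask whether their method can be modified to reach the optimal worst-case size. For rectifier nodes, our results show when any network with this sign pattern can reach it. Size bounds are also known for monotone and input-convex networks \cite{mikulincer2022,hertrich2024}, which are not universal classifiers.

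For unconstrained networks, Baum \cite{baum1988} showed that $O(N/d)$ threshold nodes separate two classes in general position in $\R^d$, and rectifier versions were given in \cite{yun2019,bubeck2020}. The $O(\sqrt N)$ bound for two hidden layers is due to Huang \cite{huang2003} for sigmoid nodes and to Yun, Sra and Jadbabaie \cite{yun2019} for rectifier nodes. Sontag \cite{sontag1997} showed that $\Omega(N)$ parameters are necessary. Deeper networks need fewer parameters when the patterns are well separated \cite{vardi2022,yang2026}.

Our proofs borrow several ideas. Lemma \ref{lowerParam} is a version of Sontag's bound, and the high dimensional case of Lemma \ref{widths} adapts Baum's construction. Assigning a group of patterns to each second-layer node, with first-layer nodes acting as filters, goes back to \cite{huang2003}. Nearly parallel rectifiers are used in \cite{bubeck2020} to switch an affine function on over a half-space. Repeated ham sandwich cuts of coloured point sets appear in \cite{akiyama1989}. Counting roots along the moment curve is a standard device; see \cite{boland1995} for the related problem of separating points by hyperplanes. The new steps are to interleave the groups so that a single sign constrained node can fit up to $d(d+1)$ patterns, to repair all the signs with one shared convex function, and to show that the resulting term $N/(d(d+1))$ is unavoidable.

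{\bf Notations.} We write $\sigma(t)=\max\{0,t\}$ and $[m]=\{1,\dots,m\}$. Vectors are set in bold. For a set $\cX$, $|\cX|$ is its cardinality, $\CH(\cX)$ its convex hull and $1_{\cX}$ its indicator function. All pattern sets are finite. For integers $d\ge1$ and $N\ge d+2$, we use the abbreviations
\begin{equation}
\nu\triangleq\frac{N}{d(d+1)},\qquad \mu\triangleq\min\left\{\sqrt N,\frac Nd\right\}.
\end{equation}
The constants in $O$, $\Omega$ and $\Theta$ are absolute.

{\bf Organization.} Section 2 defines the networks and collects their basic properties. Section 3 proves the lower bounds. Section 4 constructs small SCRNs and proves the main theorem. Section 5 sharpens the bounds for two arbitrary pattern sets, and Section 6 lists what remains open.

\section{Sign Constrained Rectifier Networks and Their Sizes}

An SCRN with input $\mbx\in\R^n$, widths $l_1,l_2$ and $m$ outputs is given by
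\begin{equation}
\begin{array}{rcll}
g_j(\mbx)&=&b_j-\displaystyle\sum_{i=1}^{l_1}w_{ij}\,\sigma(h_i(\mbx)),& j\in[l_2],\\
f_k(\mbx)&=&c_k-\displaystyle\sum_{j=1}^{l_2}a_{jk}\,\sigma(g_j(\mbx)),& k\in[m],
\end{array}
\label{SCRN}
\end{equation}
where the $h_i$ are arbitrary affine functions, $w_{ij}\ge0$ and $a_{jk}\ge0$. This is the model SCReNN2 of \cite{an2018}, with the minus signs written out. Its {\it size} is $l_1+l_2$. If $w_{ij}$ and $a_{jk}$ may be any real numbers, we call the network {\it unconstrained}.

The network {\it separates} disjoint pattern sets $\cX_1,\dots,\cX_m$ if each $f_k$ is positive on $\cX_k$ and negative on the other sets. For two sets $\cX_+,\cX_-$, a {\it binary separator} is a network with a single output $f$ which is positive on $\cX_+$ and negative on $\cX_-$.

We call a set {\it $d$-independent} if each of its subsets with at most $d+1$ points is affinely independent. Every set is 1-independent. A $d$-independent subset of $\R^d$ is said to be in {\it general position}. A finite set in general position can be enlarged by a point of any non-empty open set and remain in general position, since the new point only has to avoid finitely many hyperplanes.

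Let $S(N,d)$ be the least $s$ such that, for all $n$ and $m$, any $m$ disjoint pattern sets in $\R^n$ whose union is $d$-independent and has $N$ points are separated by an SCRN with $l_1+l_2\le s$. We define $S_1(N,d)$ in the same way with the condition $l_1\le s$, and $U(N,d)$ in the same way as $S(N,d)$ but for unconstrained networks.

The first lemma gives the two properties of SCRNs behind our lower bounds.

\begin{lem}\label{local}
Let $f$ be an output of an SCRN.
\begin{enumerate}
\item[(i)] If no $h_i$ takes both a positive and a negative value on a finite set $\cV$, then $f$ is concave on $\CH(\cV)$.
\item[(ii)] Every $g_j$ is concave. If no $g_j$ takes both a positive and a negative value on a convex set, then $f$ is convex on that set.
\end{enumerate}
\end{lem}

\begin{prf}
In (i), each $\sigma(h_i)$ equals either $h_i$ or $0$ throughout $\CH(\cV)$. So each $g_j$ is affine there, each $\sigma(g_j)$ is convex, and $f$ is concave because $a_{jk}\ge0$. In (ii), $g_j$ is concave because $w_{ij}\ge0$. On the given set, $\sigma(g_j)$ equals either $g_j$ or $0$, so it is concave and $f$ is convex.
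\end{prf}

Next, we describe the functions that will serve as inputs of second-layer nodes. Let $\cX\subset\R^d$ be finite and let $\cH$ be a finite set of affine functions. A function $g:\cX\to\R$ is called {\it $\cH$-admissible} if
\begin{equation}
g=p-\sum_{h\in\cH}\left(w_h\,\sigma(h)+w'_h\,\sigma(-h)\right)\quad\mbox{on }\cX
\end{equation}
for some affine function $p$ and some $w_h,w'_h\ge0$.

\begin{lem}\label{admissible}
There is a first hidden layer with $|\cH|+d+1$ nodes over which every $\cH$-admissible function can be written, on $\cX$, in the form of $g_j$ in Eq.~(\ref{SCRN}).
\end{lem}

\begin{prf}
Let $\lambda_0,\dots,\lambda_d$ be the barycentric coordinates of a $d$-simplex containing $\cX$. The first layer consists of these affine functions and the members of $\cH$. Since $\sigma(-h)=\sigma(h)-h$, we may assume that all $w'_h$ are zero. Write $p=\sum_i p_i\lambda_i$ and let $b=\max_i p_i$. The $\lambda_i$ sum to one and are non-negative on $\cX$, so $p=b-\sum_i(b-p_i)\sigma(\lambda_i)$ on $\cX$, with $b-p_i\ge0$.
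\end{prf}

\begin{lem}\label{project}
If $\cX\subset\R^n$ is finite and $d$-independent, then some linear map from $\R^n$ to $\R^d$ is injective on $\cX$ and sends it to a set in general position.
\end{lem}

\begin{prf}
Take distinct $\mbx_0,\dots,\mbx_r\in\cX$ with $1\le r\le d$. The vectors $\mbx_i-\mbx_0$ are linearly independent, so the Gram determinant of their images is a non-zero polynomial in the entries of the map. Choose a map at which none of these finitely many polynomials vanishes.
\end{prf}

A linear map of the input can be absorbed into the $h_i$. Hence it suffices to construct networks for patterns in general position in $\R^d$. For the same reason, a lower bound proved in $\R^d$ holds in every $\R^n$ with $n\ge d$, by placing the patterns in a subspace.

\section{The Number of Hidden Nodes Required for Classification}

This section gives two lower bounds, both for binary separators. The first is caused by the sign constraints, while the second holds for all networks.

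\subsection{The Width of the First Hidden Layer}

\begin{lem}\label{lowerSign}
For $N\ge d+2$, there are disjoint sets $\cX_+,\cX_-\subset\R^d$, whose union has $N$ points in general position, such that every sign constrained binary separator satisfies
\begin{equation}
l_1\ \ge\ \frac1d\left\lfloor\frac{N-1}{d+1}\right\rfloor\ \ge\ \max\left\{\nu-1,\frac{\nu}{2}\right\}.
\label{l1bound}
\end{equation}
\end{lem}

\begin{prf}
Let $R=\lfloor (N-1)/(d+1)\rfloor\ge1$ and $\gamma(t)=(t,t^2,\dots,t^d)$. The points $\gamma(0),\gamma(1),\dots,\gamma(Rd)$ are in general position by the Vandermonde determinant. Label them positive. For $r\in[R]$, the set
\[
\cV_r=\{\gamma(t): t=(r-1)d,\ (r-1)d+1,\ \dots,\ rd\}
\]
is the vertex set of a $d$-simplex. Place a negative pattern in the interior of each of these simplices, keeping general position. This gives $R(d+1)+1\le N$ patterns. Add further patterns in general position, with any labels, until there are $N$.

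Let $f$ be a sign constrained binary separator. It is positive on $\cV_r$ and negative at a point of $\CH(\cV_r)$, so it is not concave on $\CH(\cV_r)$. By Lemma \ref{local}(i), some $h_i$ takes both signs on $\cV_r$. Then $h_i(\gamma(t))$ is a non-zero polynomial of degree at most $d$ with a root in the open interval $((r-1)d,rd)$. These $R$ intervals are disjoint, so each $h_i$ serves at most $d$ values of $r$, and $l_1\ge R/d$.

Finally, $N\le(R+1)(d+1)\le 2R(d+1)$, which gives the second inequality in Eq.~(\ref{l1bound}).
\end{prf}

\subsection{The Number of Parameters}

The next bound is essentially due to Sontag \cite{sontag1997}. We give a direct proof in order to have an explicit constant.

\begin{lem}\label{lowerParam}
For $N\ge d+2$, there are disjoint sets $\cX_+,\cX_-\subset\R^d$, whose union has $N$ points in general position, such that every unconstrained binary separator satisfies $l_1+l_2\ge\mu/5$.
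\end{lem}

\begin{prf}
Let $M=\lfloor N/2\rfloor$. A network on $\R^d$ with one output has a parameter vector $\theta$ of length $P=(d+1)l_1+(l_1+2)l_2+1$. An {\it activation pattern} $\pi$ replaces each $\sigma$ in the network by the identity or by zero. It turns the output into an affine function $f_{\pi,\theta}(\mbx)$, whose coefficients are polynomials in $\theta$.

Call a tuple $(\mbz_1,\dots,\mbz_M)\in(\R^d)^M$ {\it special} if there are widths with $P<M$, a vector $\theta$, activation patterns $\pi_r$ and indices $i_r\in[d]$ such that, for every $r\in[M]$, $f_{\pi_r,\theta}(\mbz_r)=0$ and the coefficient of the $i_r$-th coordinate in $f_{\pi_r,\theta}$ is non-zero.

Fix the widths, the $\pi_r$ and the $i_r$. Solving each equation for the $i_r$-th coordinate of $\mbz_r$ expresses the $Md$ coordinates of the tuple as rational functions of $P+M(d-1)<Md$ variables. These functions are algebraically dependent, so some non-zero polynomial vanishes on all such tuples. There are only finitely many choices of the widths, the $\pi_r$ and the $i_r$. Taking a product, we obtain a non-zero polynomial which vanishes on every special tuple. Hence there are open balls $\mathcal{U}_1,\dots,\mathcal{U}_M\subset\R^d$ whose product contains no special tuple.

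Place one positive and one negative pattern in each ball, and one more pattern if $N$ is odd, keeping general position. Let $f$ be a binary separator. The segment from the positive to the negative pattern in $\mathcal{U}_r$ splits into finitely many closed subsegments, on each of which $f$ equals some $f_{\pi,\theta}$. Take the first subsegment that contains a zero $\mbz_r$ of $f$. Since $f$ is positive at its starting point, the corresponding $f_{\pi,\theta}$ is not constant. If $P<M$, then $(\mbz_1,\dots,\mbz_M)$ is special, which is impossible. Therefore $P\ge M\ge(N-1)/2$.

Let $s=l_1+l_2$. We have $P\le2ds+s^2/4+1$, and $s\ge2$ because $f$ is not constant. Hence
\[
N\le 4ds+\frac{s^2}{2}+3\le 4ds+\frac{5s^2}{4}.
\]
If $s<\mu/5$, the right-hand side is less than $4N/5+N/20<N$, a contradiction.
\end{prf}

\section{The Capacity of Sign Constrained Rectifier Networks with Few Hidden Nodes}

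In Section 4.1, we decompose the patterns in two ways which do not depend on their labels. Section 4.2 uses these decompositions to fit real values, which covers binary classification. Section 4.3 then treats any number of classes.

\subsection{Data Decomposition}

We use the ham sandwich theorem for finite sets \cite[Section 3.1]{matousek2003}: {\it given at most $d$ finite sets in $\R^d$, there is a hyperplane such that each of its two open half-spaces contains at most half of the points of each set.}

Suppose that the sets are disjoint, have even cardinalities, and have their union in general position. Then the hyperplane can be chosen to contain none of the points and to halve each set exactly. Indeed, let $h=0$ be the hyperplane given by the theorem. The points lying on it can be assigned signs so that every set is halved. There are at most $d$ such points and they are affinely independent, so some affine function $p$ takes the assigned signs on them. Replace $h$ by $h+\epsilon p$ for a small $\epsilon>0$.

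\begin{lem}\label{decomposition}
Let $G\ge1$ be an integer, let $J\in[d]$ and let $K\in\{1,2,4,8,\dots\}$. Let $\cX\subset\R^d$ be in general position with $|\cX|=GJK(d+1)$. Then there are a partition of $\cX$ into $GJ$ {\rm blocks}, a partition of $\cX$ into $GK$ {\rm cells}, and sets $\cH_0\subset\cH$ of affine functions with
\[
|\cH_0|\le(GJ-1)(d+1),\qquad |\cH|\le|\cH_0|+G(K-1),
\]
such that the following statements hold.
\begin{enumerate}
\item[(i)] Each cell meets each block in at most $d+1$ points.
\item[(ii)] Every function on $\cX$ that agrees with an affine function on each block has the form $p+\sum_{h\in\cH_0}\alpha_h\sigma(h)$ on $\cX$, with $p$ affine and $\alpha_h\in\R$.
\item[(iii)] For each cell $\cC$, there is a sum $D_{\cC}$ of terms $\sigma(h)$ or $\sigma(-h)$, with $h\in\cH$, which is zero on $\cC$ and positive on $\cX\setminus\cC$.
\end{enumerate}
\end{lem}

\begin{prf}
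Order $\cX$ by a linear function that is injective on it, and cut it into consecutive blocks $\cB_1,\dots,\cB_{GJ}$ of $K(d+1)$ points each. For $1\le r<GJ$, let $\cB_{>r}=\bigcup_{i>r}\cB_i$. The affine functions that are positive on $\cB_{>r}$ and negative on $\cX\setminus\cB_{>r}$ form a non-empty open subset of the $(d+1)$-dimensional space of affine functions. This subset therefore contains a basis $h_{r,0},\dots,h_{r,d}$ of the space. Let $\cH_0$ consist of all the $h_{r,i}$.

On $\cX$ we have $\sigma(h_{r,i})=1_{\cB_{>r}}h_{r,i}$. Hence, for every affine $p$, the function $1_{\cB_{>r}}\,p$ is a linear combination of $\sigma(h_{r,0}),\dots,\sigma(h_{r,d})$. A function that agrees with the affine function $p_r$ on each $\cB_r$ equals
\[
p_1+\sum_{r=1}^{GJ-1}1_{\cB_{>r}}\,(p_{r+1}-p_r),
\]
which proves (ii).

Now divide $\cX$ into $G$ groups, each the union of $J$ consecutive blocks. Since $J\le d$, a group can be split by a hyperplane that avoids its points and halves each of its $J$ blocks. Each of the two parts can be split again by a hyperplane that avoids its points and halves its share of each block, and so on. We perform $\log_2K$ such rounds, and before each round the shares have even cardinality. Each group is thereby split, using $K-1$ hyperplanes, into $K$ parts which contain exactly $d+1$ points from each block of the group. These parts are the cells, and (i) holds. Let $\cH$ consist of $\cH_0$ and one defining affine function for each splitting hyperplane.

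It remains to prove (iii). Let $\cC$ be a cell in the group $\cB_{r+1}\cup\dots\cup\cB_{r+J}$. Include in $D_{\cC}$ the term $\sigma(-h_{r,0})$ if $r>0$, and the term $\sigma(h_{r+J,0})$ if $r+J<GJ$. For each split on the way from the group to $\cC$, with defining function $h$, include the one of $\sigma(h),\sigma(-h)$ that vanishes on $\cC$. All these terms vanish on $\cC$. At a pattern outside the group, one of the first two terms is present and positive. At a pattern in another cell of the group, the term of the split that parted it from $\cC$ is positive.
\end{prf}

\subsection{Interpolation and Binary Classification}

We say that functions $y_1,\dots,y_q:\cX\to\R$ are {\it realised with widths $l_1,l_2$} if there are two hidden layers as in Eq.~(\ref{SCRN}), common to all of them, such that each $y_r$ equals, on $\cX$, a constant plus a non-negative combination of $\sigma(g_1),\dots,\sigma(g_{l_2})$.

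Lemma \ref{decomposition} suggests using one second-layer node per cell and per function. The obstacle is that the coefficients $\alpha_h$ in (ii) may be positive. We remove it by subtracting the same convex function in every cell. Because the cells partition the patterns, this function has to be added back only once.

\begin{lem}\label{interpolation}
Under the assumptions of Lemma \ref{decomposition}, any $q$ functions on $\cX$ are realised with widths
\begin{equation}
l_1\le G(K-1)+GJ(d+1),\qquad l_2\le qGK+(GJ-1)(d+1).
\label{count}
\end{equation}
\end{lem}

\begin{prf}
Use the first layer given by Lemma \ref{admissible} for the set $\cH$ of Lemma \ref{decomposition}. Its width satisfies Eq.~(\ref{count}).

Let $r\in[q]$ and let $\cC$ be a cell. By (i), the intersection of $\cC$ with each block is affinely independent. So there is a function $y_{r,\cC}$ on $\cX$ which is affine on each block and equals $y_r$ on $\cC$. Expand each $y_{r,\cC}$ as in (ii), let $\Lambda\ge0$ be an upper bound on all the coefficients $\alpha_h$ in these finitely many expansions, and set
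\[
\Phi\triangleq\Lambda\sum_{h\in\cH_0}\sigma(h).
\]
Then every $y_{r,\cC}-\Phi$ is $\cH$-admissible. Choose a constant $\beta$ such that $y_r-\Phi+\beta\ge0$ on $\cX$ for all $r$, and define
\begin{equation}
g_{r,\cC}\triangleq y_{r,\cC}-\Phi+\beta-M D_{\cC}.
\end{equation}
These functions are $\cH$-admissible for every $M\ge0$. By (iii) and the finiteness of $\cX$, we can take $M$ so large that each $g_{r,\cC}$ is negative on $\cX\setminus\cC$. Since $D_\cC$ vanishes on $\cC$, we then have
\[
\sigma(g_{r,\cC})=(y_r-\Phi+\beta)\,1_{\cC}\quad\mbox{on }\cX.
\]
Summing over the cells gives
\begin{equation}
y_r=-\beta+\sum_{\cC}\sigma(g_{r,\cC})+\Lambda\sum_{h\in\cH_0}\sigma(h)\quad\mbox{on }\cX.
\label{identity}
\end{equation}
Each $h\in\cH_0$ is affine and hence $\cH$-admissible, so $\sigma(h)$ can also be produced by a node of the {\it second} layer. Thus the second layer with the $qGK$ inputs $g_{r,\cC}$ and the inputs $h\in\cH_0$ realises $y_1,\dots,y_q$ by Eq.~(\ref{identity}).
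\end{prf}

Next, we choose $G$, $J$ and $K$.

\begin{lem}\label{widths}
Let $\cX\subset\R^n$ be $d$-independent with $N\ge d+2$ points, and let $q\in\{1,2\}$. Then any $q$ functions on $\cX$ are realised with widths
\[
l_1\le\nu+8\mu,\qquad l_2\le q\nu+8\mu.
\]
\end{lem}

\begin{prf}
By Lemma \ref{project}, we may assume that $\cX$ is in general position in $\R^d$. We are free to add points in general position and to extend the functions to them arbitrarily.

Suppose first that $d\le\sqrt N$, so that $\mu=\sqrt N$. Let $K$ be the power of two with $\sqrt N/2<K\le\sqrt N$, and set
\[
J=\min\left\{d,\left\lceil\frac{\sqrt N}{d+1}\right\rceil\right\},\qquad L=J(d+1),\qquad G=\left\lceil\frac{N}{LK}\right\rceil.
\]
Then $L\le\sqrt N+d+1\le2\sqrt N+1$ and $N/L\le\max\{\nu,\sqrt N\}$. Consequently,
\[
GK\le\frac NL+K\le\nu+2\sqrt N,\qquad GL\le\frac NK+L\le4\sqrt N+1.
\]
Enlarge $\cX$ to $GLK$ points and apply Lemma \ref{interpolation}. We obtain
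\[
\begin{array}{l}
l_1\le GK+GL-1\le\nu+6\sqrt N,\\[1mm]
l_2\le qGK+GL-1\le q\nu+(2q+4)\sqrt N.
\end{array}
\]

Suppose now that $d>\sqrt N$, so that $\mu=N/d\ge1$. Enlarge $\cX$ to $d\lceil\mu\rceil$ points and partition it into $\lceil\mu\rceil\le2\mu$ sets $\cC$ of $d$ points. Each $\cC$ lies on a hyperplane $h_\cC=0$ which contains no other point of $\cX$. Choose $\beta$ with $y_r+\beta\ge0$ on $\cX$ for all $r$, affine functions $p_{r,\cC}$ equal to $y_r+\beta$ on $\cC$, and a constant $b$ that bounds all the $p_{r,\cC}$ from above on $\cX$. The function
\[
g_{r,\cC}=b-\sigma(b-p_{r,\cC})-M\sigma(h_\cC)-M\sigma(-h_\cC)
\]
equals $p_{r,\cC}-M|h_\cC|$ on $\cX$. For large $M$, we get $\sigma(g_{r,\cC})=(y_r+\beta)1_\cC$, and so $y_r=-\beta+\sum_\cC\sigma(g_{r,\cC})$ on $\cX$. The widths are $l_1\le(q+2)\lceil\mu\rceil\le8\mu$ and $l_2\le q\lceil\mu\rceil\le4\mu$.
\end{prf}

If $y$ is realised, then $-y$ is the output of an SCRN on $\cX$. The case $q=1$ therefore shows that an SCRN with both widths at most $\nu+8\mu$ can take any prescribed real values on $\cX$. In particular, it provides a binary separator for any labelling of $\cX$.

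\subsection{Multiple Category Classification}

Combining one binary separator per class, as in \cite{an2018}, would multiply the size by $m$. We instead encode each class by a number, as in \cite{yun2019}. By the familiar lifting of these numbers to a parabola, the output layer alone can decode them, and it can do so with weights of one sign.

\begin{thm}\label{main}
Let $d\ge1$ and $N\ge d+2$. Let $\cX_1,\dots,\cX_m\subset\R^n$ be disjoint pattern sets whose union is $d$-independent and has $N$ points. Then they are separated by an SCRN with
\begin{equation}
l_1\le\nu+8\mu,\qquad l_2\le2\nu+8\mu,
\label{mainWidths}
\end{equation}
where $\nu=N/(d(d+1))$ and $\mu=\min\{\sqrt N,N/d\}$. Moreover,
\begin{equation}
\frac{\nu+\mu}{7}\le S(N,d)\le3\nu+16\mu,\qquad \nu-1\le S_1(N,d)\le\nu+8\mu,
\label{mainBounds}
\end{equation}
and the lower bounds hold already for two classes, in every dimension $n\ge d$.
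\end{thm}

\begin{prf}
Let $u(\mbx)=k$ for $\mbx\in\cX_k$. By Lemma \ref{widths}, the functions $y_1=u^2$ and $y_2=-u$ are realised with widths satisfying Eq.~(\ref{mainWidths}). For $k\in[m]$, consider
\begin{equation}
f_k\triangleq\tfrac12-k^2-y_1-2k\,y_2=\tfrac12-(u-k)^2.
\label{decode}
\end{equation}
The coefficients of $y_1$ and $y_2$ are negative. Substituting their realisations therefore writes $f_k$ as a constant minus a non-negative combination of the $\sigma(g_j)$, as Eq.~(\ref{SCRN}) requires. This output equals $1/2$ on $\cX_k$ and is at most $-1/2$ on the other pattern sets. This proves the first statement and the upper bounds in Eq.~(\ref{mainBounds}).

The first output of a network separating two classes is a binary separator. So Lemma \ref{lowerSign} gives $S_1(N,d)\ge\nu-1$ and $2S(N,d)\ge\nu$, while Lemma \ref{lowerParam} gives $5S(N,d)\ge\mu$. Adding the last two inequalities completes the proof.
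\end{prf}

For the comparison with unconstrained networks, we use \cite[Theorem 3.1]{yun2019}: {\it if $4\lfloor l_1/4\rfloor\lfloor l_2/(4q)\rfloor\ge N$, then an unconstrained network with widths $l_1,l_2$ and $q$ outputs can take any prescribed values in $[-1,1]^q$ at any $N$ distinct points.}

\begin{coro}\label{price}
For $d\ge1$ and $N\ge d+2$,
\[
\frac{S(N,d)}{U(N,d)}=\Theta\left(1+\frac{\sqrt N}{d^2}\right).
\]
If $N\to\infty$ and $d=o(N^{1/4})$, then $S_1(N,d)=(1+o(1))\,N/(d(d+1))$.
\end{coro}

\begin{prf}
The quoted theorem with $q=2$, applied to rescaled copies of $y_1,y_2$ and combined with Eq.~(\ref{decode}), gives $U(N,d)=O(\sqrt N)$. If $d>\sqrt N$, then $\nu\le\mu$, so $U(N,d)\le S(N,d)=O(\mu)$. With Lemma \ref{lowerParam}, we get $U(N,d)=\Theta(\mu)$ in all cases, and the ratio is $\Theta(1+\nu/\mu)$ by Theorem \ref{main}. For $d\le\sqrt N$ we have $\nu/\mu=\sqrt N/(d(d+1))$, and for $d>\sqrt N$ both $\nu/\mu$ and $\sqrt N/d^2$ are less than one. This proves the first statement. The second follows from Eq.~(\ref{mainBounds}), since $d=o(N^{1/4})$ implies $1\le\mu=o(\nu)$.
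\end{prf}

\section{Binary Classification of Arbitrary Pattern Sets}

With no assumption on the patterns, Theorem \ref{main} shows that the required size is $\Theta(N)$. For binary separators, we now show that it is $3N/4+O(1)$ and that both widths can be made optimal at once. On a line, a second-layer node is active on an interval, and the construction puts both ends of this interval to use.

\begin{thm}\label{binary}
Let $N\ge3$. Any two disjoint pattern sets in $\R^n$ with $N$ points in total have a sign constrained binary separator with
\[
l_1\le2\lceil N/4\rceil+1,\qquad l_2\le\lceil N/4\rceil+2.
\]
For every $n\ge1$, there are two such sets for which every sign constrained binary separator satisfies both $l_1\ge\lfloor(N-1)/2\rfloor$ and $l_2\ge\lfloor N/4\rfloor$.
\end{thm}

\begin{prf}
(Sufficiency). By Lemma \ref{project}, we may assume that the patterns lie in $\R$. Let $r=\lceil N/4\rceil$. The positive patterns form at most $\lceil N/2\rceil\le2r$ maximal runs of consecutive patterns. Choose $2r$ disjoint compact intervals of positive length whose interiors cover $\cX_+$ and which contain no point of $\cX_-$: take one interval per run, and place the remaining ones to the right of all the patterns. Move the origin to a point which is not a pattern and lies strictly between the $r$-th and the $(r+1)$-th interval.

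Consider one side of the origin. The map $t\mapsto1/|t|$ sends its $r$ intervals to intervals $[\xi_i,\eta_i]$ with $0<\xi_1<\eta_1<\dots<\xi_r<\eta_r$. Let $v_i=(\xi_i+\eta_i)/2$ for $i\le r$ and $e_i=(\eta_i+\xi_{i+1})/2$ for $i<r$, and define
\[
\varphi(s)=\xi_1-s+2\sum_{i=1}^r\sigma(s-v_i)-2\sum_{i=1}^{r-1}\sigma(s-e_i).
\]
The slope of $\varphi$ alternates between $-1$ and $1$, and its zeros are the $\xi_i$ and the $\eta_i$. So $\varphi$ is negative in the interiors of the intervals and positive outside the intervals. Using $\sigma(1-e\tau)=1-e\tau+\sigma(e\tau-1)$, we find for $\tau>0$ that
\begin{equation}
\tau\varphi(1/\tau)=1-2r+\kappa\tau+2\sum_{i=1}^r\sigma(1-v_i\tau)-2\sum_{i=1}^{r-1}\sigma(e_i\tau-1),
\label{side}
\end{equation}
where $\kappa=\xi_1+2\sum_i e_i>0$.

Mark the quantities of the right and left sides by the superscripts $+$ and $-$, and define
\[
\begin{array}{rcl}
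g_i(t)&=&1-v_i^+\sigma(t)-v_i^-\sigma(-t),\qquad i\in[r],\\[1mm]
g_0(t)&=&1-2r-\kappa^-t-2\displaystyle\sum_{i=1}^{r-1}\left(\sigma(e_i^+t-1)+\sigma(-e_i^-t-1)\right),\\
f(t)&=&-g_0(t)-(\kappa^++\kappa^-)\,\sigma(t)-2\displaystyle\sum_{i=1}^r\sigma(g_i(t)).
\end{array}
\]
By Eq.~(\ref{side}), $f(t)=-|t|\,\varphi^+(1/|t|)$ for $t>0$ and $f(t)=-|t|\,\varphi^-(1/|t|)$ for $t<0$. Hence $f$ is positive on $\cX_+$ and negative on $\cX_-$.

On the patterns, $g_0=\sigma(g_0+\beta)-\beta$ for a large constant $\beta$. Let $\cH$ consist of the $2r-1$ functions $t$, $e_i^+t-1$ and $-e_i^-t-1$. The $r+2$ functions $g_0+\beta,\ t,\ g_1,\dots,g_r$ are all $\cH$-admissible. By Lemma \ref{admissible}, $f$ agrees on the patterns with the output of an SCRN with $l_1=2r+1$ and $l_2=r+2$.

(Necessity). Place the patterns at $1,2,\dots,N$ on a line, label the odd ones positive and the even ones negative, and restrict a separator $f$ to this line.

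There are $\lfloor(N-1)/2\rfloor$ even numbers $t$ with $1<t<N$. For each of them, $f$ is not concave on $[t-1,t+1]$. By Lemma \ref{local}(i), some non-constant $h_i$ has its zero in $(t-1,t+1)$. These open intervals are disjoint, so $l_1\ge\lfloor(N-1)/2\rfloor$.

There are $\lfloor N/2\rfloor-1$ odd numbers $t$ with $1<t<N$. For each of them, $f$ is not convex on $[t-1,t+1]$. By Lemma \ref{local}(ii), some $g_j$ takes both signs there, so the set $\{g_j>0\}$ has a boundary point in $(t-1,t+1)$. This set is an interval because $g_j$ is concave, and so it has at most two boundary points. Hence $2l_2\ge\lfloor N/2\rfloor-1$, which gives $l_2\ge\lfloor N/4\rfloor$.
\end{prf}

\section{Concluding Remarks}

We have determined, within an absolute constant factor, the size at which two-hidden-layer SCRNs become universal classifiers. For $N$ patterns in general position in dimension at least $N^{1/4}$, the layerwise convexity exploited in \cite{an2018} is available at the same order of worst-case size as for unconstrained networks. In any fixed dimension, it raises this size from order $\sqrt N$ to order $N$.

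Some questions remain open. We have found the leading constant of the total size, and the smallest possible second-layer width, only in the setting of Theorem \ref{binary}. Our upper bounds are existence results. They do not control the magnitudes of the weights, and we do not know whether networks of these sizes can be found in time polynomial in both $N$ and $d$, or by majorization-minimization.

\end{document}
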